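\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3truecm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[The worst-case rate of Sinkhorn's algorithm]{The worst-case rate of Sinkhorn's algorithm for costs with bounded conditional means}
\author{Claude}
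\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brizzi, De Pascale and Kausamo proved, without a rate, that Sinkhorn's algorithm with $N$ marginals converges when the cost is nonnegative and its mean given any one variable is at most $\kcal$. We show that the convergence is linear, and we construct examples for which our rate is attained. For large $K=\kcal/\eps$, and up to factors depending only on $N$, the worst-case asymptotic number of sweeps needed to halve the error is $e^{2K}$ if $N\le4$ and $K^{-\alpha_N}e^{NK/2}$ if $N\ge5$, where $2\alpha_N=1+(N-2)\big(1-(1-1/N)^{N-1}\big)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge2$, let $\rho_1,\dots,\rho_N$ be Borel probability measures on Polish spaces $X_1,\dots,X_N$, and let $c:X_1\times\dots\times X_N\to[0,+\infty]$ be a Borel cost. We write $\rho=\bigotimes_i\rho_i$, $\rho^{-i}=\bigotimes_{j\ne i}\rho_j$ and $\oplus u(x)=\sum_iu_i(x_i)$. For $\eps>0$, entropic optimal transport consists in minimizing $\int c\,d\gamma+\eps\mathcal H(\gamma|\rho)$ among the couplings $\gamma$ of $\rho_1,\dots,\rho_N$, where $\mathcal H$ is the relative entropy. Its dual is the maximization of
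\[
\dcal_\eps(u)=\sum_{i=1}^N\int u_i\,d\rho_i-\eps\int e^{\frac{\oplus u-c}{\eps}}d\rho+\eps .
\]
When all the components of $u$ but the $i$-th are frozen, the best choice of $u_i$ is the $(c,\eps)$-transform
\[
\scal_iu(x_i)=-\eps\log\int e^{\frac{\sum_{j\ne i}u_j(x_j)-c(x)}{\eps}}d\rho^{-i}.
\]
An \emph{update} replaces $u_i$ by $\scal_iu$, and a \emph{sweep} consists of the updates $i=1,\dots,N$ in this order. Sinkhorn's algorithm is the sequence $(u^n)$ obtained from $u^0=0$ by successive sweeps.

For two marginals and a bounded cost, linear convergence follows from a contraction in Hilbert's metric \cite{FL,CGP}. For more marginals and a bounded cost, convergence was proved in \cite{DG}, and Carlier \cite{Car} obtained a linear rate, with a time scale exponential in $N\|c\|_\infty/\eps$. Rates for two marginals under growth, tail or convexity conditions can be found in \cite{GN,CDG,Eck,CDV}. Convergence for integrable costs is the subject of \cite{Int}.

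Our starting point is the paper \cite{BDK} by Brizzi, De Pascale and Kausamo. In order to include singular costs, they replace boundedness with the assumption
\begin{equation}\label{A}\tag{$A$}
\int c(x_i,\cdot)\,d\rho^{-i}\le\kcal\qquad\text{for every $i$ and every $x_i\in X_i$.}
\end{equation}
They show that \eqref{A} confines the potentials to $[-(N-1)\kcal,\kcal]$, whatever $\eps$ is, and they deduce the convergence of the algorithm by compactness \cite[Theorems 3.4 and 5.10]{BDK}. This argument gives no rate, and we know of none under \eqref{A} for $N\ge3$. For $N=2$ and finite spaces, Markov's inequality and a recent theorem of He \cite[Theorem 1.2]{He} give a time scale $e^{28\kcal/\eps}$, up to a power of $\kcal/\eps$.

\begin{example}
The Coulomb cost $\sum_{i<j}|x_i-x_j|^{2-d}$ on $\R^d$, $d\ge3$, satisfies \eqref{A} if the marginals have densities in $L^p$ for some $p>d/2$. This is the motivating case in \cite{BDK}, and our upper bound applies to it.
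\end{example}

In this paper we determine how far the convergence theorems of \cite{BDK} can be improved without strengthening \eqref{A}. Set
\[
K=\frac{\kcal}{\eps},\qquad \theta=\Big(1-\frac1N\Big)^{N-1},\qquad \alpha_N=\frac{1+(N-2)(1-\theta)}{2},
\]
and
\begin{equation}\label{T}
T=T_N(K)=\begin{cases}e^{2K}&\text{if }N=2,3,4,\\[2pt] K^{-\alpha_N}e^{NK/2}&\text{if }N\ge5.\end{cases}
\end{equation}
Throughout, $C$ denotes a positive constant that depends only on $N$ and may change from line to line. We do not track its dependence on $N$. We prove (Theorem \ref{upper}) that, if \eqref{A} holds and $K\ge1$, there is a maximizer $\bar u$ with
\begin{equation}\label{rate}
\sum_i\sup_{X_i}|u_i^n-\bar u_i|\le\eps\exp\Big(CK^2-\frac{n}{CT}\Big)\qquad\text{for every }n\ge1.
\end{equation}
Conversely (Theorem \ref{lower}), for every sufficiently large $K$ there are marginals on at most three points and a finite cost, depending on $K$ and satisfying \eqref{A}, for which
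\begin{equation}\label{slow}
\limsup_{n\to\infty}\Big(\sum_i\osc(u_i^n-\bar u_i)\Big)^{1/n}\ge1-\frac CT .
\end{equation}
Thus $T$ is the exact order of the worst time scale. For five marginals, for instance, it is $K^{-866/625}e^{5K/2}$. The growth of the exponent with $N$ is a feature of \eqref{A}: it does not occur if $c\le\kcal$ (see Remark \ref{bounded}).

The exponent $N/2$ has the following origin. Each point $x_i$ carries a number $a_i(x_i)\ge0$, which bounds how far the optimal plan, conditioned on $x_i$, is from the product measure. On a typical configuration of the plan these numbers add up to at most about $NK$ (Section \ref{sec:bounds}). A slow mode requires two points of a configuration whose potentials move in opposite directions, and each of the two can take half of this amount. The main step, Theorem \ref{comparison}, turns this picture into a sharp comparison between the laws of a sum $\oplus f$ under the optimal plan and under $\rho$. It rests on an inequality for sums of independent random variables, proved in Appendix \ref{app:four}, which involves four indices and accounts for the change of regime after $N=4$. The examples are in Section \ref{sec:examples}. The number $\theta$ is also the optimal constant in Feige's inequality \cite{Fu}, with the same extremal Bernoulli laws, but we do not use that result.

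\section{Bounds on the $(c,\eps)$-transforms and on the slices of the optimal plan}\label{sec:bounds}

In this section we collect the consequences of \eqref{A} that are used later. Dividing $c$ and $u$ by $\eps$, \emph{we take $\eps=1$ and $\kcal=K\ge1$ in all the proofs}, and we write $\dcal=\dcal_1$. The first lemma comes from \cite[Sections 2 and 5]{BDK}. We recall the argument, which needs no semicontinuity of $c$.

\begin{lemma}\label{apriori}
Assume \eqref{A}. Along the algorithm the means $\int u_i\,d\rho_i$ are nonnegative and nondecreasing, and
\begin{equation}\label{box}
-(N-1)K\le u_i\le K .
\end{equation}
There is a bounded $\bar u$ with $\bar u_i=\scal_i\bar u$ for all $i$. It maximizes $\dcal$, and $D:=\dcal(\bar u)\in[0,K]$. It is unique up to constants with zero sum, and it satisfies \eqref{box} whenever its means are nonnegative.
\end{lemma}

\begin{proof}
For bounded $u$, the sign of $c$ and Jensen's inequality give
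\[
-\sum_{j\ne i}\sup u_j\le\scal_iu\le K-\sum_{j\ne i}\int u_j\,d\rho_j .
\]
An update increases $\dcal$, strictly unless it changes $u_i$ only on a null set. After it, $e^{\oplus u-c}\rho$ has $i$-th marginal $\rho_i$, so that $\dcal(u)=\sum_j\int u_j\,d\rho_j\le K$. Since $\dcal(0)\ge0$, the claim on the means follows, and with it \eqref{box}.

The functional $\dcal$ is concave and $L^2$-continuous on the weakly compact set $\{|u_i|\le NK\ \forall i\}$, so it has a maximum point there. Update this point once, add constants with zero sum to make all the means nonnegative, and perform two sweeps. The result $\bar u$ satisfies \eqref{box}, so none of the updates has increased $\dcal$. Hence $\bar u_i=\scal_i\bar u$ for all $i$, and $\gamma:=e^{\oplus\bar u-c}\rho$ is a coupling. For every integrable $u$ we then have
\begin{equation}\label{gap}
\dcal(\bar u)-\dcal(u)=\int(e^F-1-F)\,d\gamma,\qquad F=\oplus(u-\bar u).
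\end{equation}
This gives maximality and, since $\gamma$ and $\rho$ have the same null sets, uniqueness.
\end{proof}

The coupling $\gamma$ is the optimal plan. We set
\[
V=\oplus\bar u,\qquad v_i=\bar u_i-\int\bar u_i\,d\rho_i,\qquad S_i=\sum_{l\ne i}v_l(x_l),\qquad a_i=K-D-v_i .
\]
Then $|v_i|\le NK$, $V\le NK$, $\int V d\rho=\int Vd\gamma=D$, and
\begin{equation}\label{V}
V=NK-(N-1)D-\sum_la_l(x_l)=K-a_i(x_i)+S_i\qquad\text{for every }i.
\end{equation}
We write $r_\pm=\max\{\pm r,0\}$. Since $\gamma\le e^V\rho$ and $te^{-t}\le1$,
\begin{equation}\label{Vplus}
\int V_+\,d\gamma=D+\int V_-\,d\gamma\le D+1 .
\end{equation}
For every $x_i$, the slice $\gamma_{x_i}:=e^{(V-c)(x_i,\cdot)}\rho^{-i}$ is a probability measure. The next lemma is the elementary half of the variational formula for the entropy.

\begin{lemma}\label{jensen}
If $\varphi>0$ is a Borel function on $\prod_{j\ne i}X_j$ and $\log\varphi$ is bounded, then for every $x_i$
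\[
a_i(x_i)\ge\int\log\varphi\,d\rho^{-i}-\log\int\varphi\,d\gamma_{x_i}.
\]
In particular $a_i\ge0$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\log\int\varphi\,d\gamma_{x_i}\ge\int(\log\varphi+V-c)\,d\rho^{-i}$. Moreover $\int V\,d\rho^{-i}=K-a_i(x_i)$ by \eqref{V}, and $\int c\,d\rho^{-i}\le K$.
\end{proof}

The last lemma of this section is needed only for $N\ge5$. It is the source of the constant $\theta$.

\begin{lemma}\label{loglemma}
Let $C_1\ge1$, and assume that $D\le C_1\sqrt K$ and $\int(K+S_i)_-\,d\rho\le C_1\sqrt K$ for every $i$. Then, for every $j$ and every $a\in[0,C_1\sqrt K]$,
\[
\int\log\big(1+(K-a+S_j)_+\big)\,d\rho\ge(1-\theta)\log K-C,
\]
where $C$ depends only on $N$ and $C_1$.
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $C_1$, and $\PP$, $\EE$ refer to $\rho$. Let $\tau=K^{-1/(2N)}$, so that $\tau^N=K^{-1/2}$ and $\tau\log K\le C$. The claim is trivial for bounded $K$, so we may assume $a/K\le\tau<1/N$.

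The variables $y_l=v_l/K$ are independent, centered and bounded by $N$. Choose $b_l\in[-N,N]$ with $\PP(y_l<-b_l)\le\tau\le\PP(y_l\le-b_l)$, and set $\xi_l=y_l+b_l$ and $s=\sum_lb_l$. Then $\EE\xi_l=b_l$ and $\EE(\xi_l)_-\le C\tau$. By independence,
\[
\tau^{N-1}(s-b_i-1)\le\EE\Big(1+\sum_{l\ne i}y_l\Big)_-\le C_1\tau^N .
\]
This gives the first of the following inequalities, and summing it over $i$ gives the second:
\begin{equation}\label{s}
s-b_i\le1+C\tau\quad\text{for all }i,\qquad s\le s_*+C\tau,\quad\text{where } s_*:=\frac N{N-1}.
\end{equation}
We must bound $\EE\log(1+KY_+)$ from below, where
\[
Y:=\frac{K-a+S_j}{K}=1-(s-b_j)-\frac aK+\sum_{l\ne j}\xi_l .
\]

If $s-b_j\le1-2\tau$, then $Y\ge\tau$ with probability at least $1-N\tau$. Hence $\EE\log(1+KY_+)\ge(1-\frac1{2N})\log K-C$, which suffices because $\theta>1/e>1/(2N)$.

Assume now that $s-b_j>1-2\tau$. We have $\xi_l\le V_+/K+s+\sum_{k\ne l}(\xi_k)_-$ pointwise, and each $\xi_k$ has the same law under $\gamma$ and under $\rho$. Integrating with respect to $\gamma$ and using \eqref{Vplus} and \eqref{s}, we get $\EE(\xi_l-s_*)_+\le C\tau$. Let $\chi(r)=\min\{r_+,1\}$ and $\eta_l=\chi(\xi_l/s_*)$. Then $\EE|\xi_l-s_*\eta_l|\le C\tau$, and so
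\[
\sum_{l\ne j}\EE\eta_l\ge\frac{s-b_j}{s_*}-C\tau\ge\frac{N-1}N-C\tau .
\]
By \eqref{s}, $Y\ge\sum_{l\ne j}\xi_l-C\tau$. Since $\chi$ is nondecreasing and $1$-Lipschitz, and $s_*\ge1$,
\[
\EE\chi(Y)\ge\EE\chi\Big(\sum_{l\ne j}\eta_l\Big)-C\tau\ge1-\prod_{l\ne j}(1-\EE\eta_l)-C\tau\ge1-\theta-C\tau .
\]
The last step is the inequality between the arithmetic and geometric means. We conclude because $\log(1+KY_+)\ge\chi(Y)\log K$ by concavity.
\end{proof}

\section{Comparison with the product measure and convergence of Sinkhorn's algorithm}\label{sec:upper}

By \eqref{gap}, the concavity of $\dcal$ near its maximum is measured by $\int F^2d\gamma$, where $F$ is a sum of functions of one variable. We first bound this quantity from below, and then we deduce the rate.

\subsection{The comparison inequality}

\begin{theorem}\label{comparison}
Assume \eqref{A} with $K\ge1$, and let $\gamma$ be the optimal plan. If $f_i:X_i\to\R$ are Borel functions and $F=\oplus f$, then
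\begin{equation}\label{weak}
\rho(|F|>Ct)\le CT\,\gamma(|F|>t)\qquad\text{for every }t>0 .
\end{equation}
Consequently
\begin{equation}\label{poincare}
\int F^2d\rho\le CT\int F^2d\gamma .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{poincare} follows from \eqref{weak} by integration against $t\,dt$.

\underline{Step 1}: reductions. By homogeneity we take $t=1$. Adding a marginal on a one-point space preserves \eqref{A}, because $\int c\,d\rho\le K$, so we may assume $N\ge4$. Since \eqref{A} remains true when $K$ is increased, we may also assume that $K$ exceeds a constant depending on $N$.

Let $B=\{|F|>1\}$ and $\delta=\gamma(B)$. Jensen's inequality, applied to $\varphi=1+e^{2K+2}\one_B$, gives
\[
1+e^{2K+2}\delta=\int\varphi\,e^{V-c}d\rho\ge\exp\big((2K+2)\rho(B)-K\big).
\]
If $\rho(B)\ge1/2$, then $\delta\ge e^{-2K-2}\ge1/(CT)$ and \eqref{weak} is trivial. We therefore assume $\rho(B)<1/2$. Lemma \ref{four} then applies to the variables $f_i(x_i)$, which are independent under $\rho$. We add to the $f_i$ the constants given by that lemma, which does not change $F$, and we let $\Lambda$ be its constant.

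Let $L=\log(AT)$, where $A\ge1$ will be chosen depending only on $N$. Until then, no constant depends on $A$. As $K$ is large, $L\ge2K$ and $\log(1+NK)\le L/6$. Denoting by $B_{x_i}$ the section of $B$ at $x_i$, we define
\[
h_i(x_i)=\rho^{-i}(B_{x_i}),\qquad W_i=\{x_i:\gamma_{x_i}(B_{x_i})>e^{-L}\},\qquad M_i=\{|f_i|>N\Lambda\}.
\]
By Markov's inequality, $\rho_i(W_i)\le e^L\delta$. Lemma \ref{jensen} with $\varphi=1+e^L\one_B$ yields
\begin{equation}\label{ah}
a_i\ge Lh_i-\log2\qquad\text{outside }W_i .
\end{equation}
Since $\rho(|F|>N^2\Lambda)\le\sum_i\rho_i(M_i)$, it is enough, by symmetry, to prove that $\rho_1(M_1)\le2(N+1)e^L\delta$.

If $x_1\in M_1$ and $x\notin B$, there is $k\ne1$ with $|f_k(x_k)|>\Lambda$ and $f_1(x_1)f_k(x_k)<0$. Let $\Omega_k$ be the set of the points $x$ that satisfy these two inequalities, with $x_1\in M_1$ and $x_i\notin W_i$ for all $i$. As $\gamma$ is a coupling,
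\[
\rho_1(M_1)\le\delta+Ne^L\delta+\sum_{k\ne1}\gamma(\Omega_k).
\]
The theorem thus follows, by taking $A$ large, once we show that
\begin{equation}\label{goal}
\gamma(\Omega_k)\le CA^{-2}\rho_1(M_1).
\end{equation}
We take $k=2$, and we set $h_*=\sum_{j\ge3}h_j(x_j)$ and $q=\rho_2(|f_2|>\Lambda)$. Lemma \ref{four}, averaged over the pairs of indices in $\{3,\dots,N\}$, gives
\begin{equation}\label{hh}
h_1+h_2\ge2-\frac{2h_*}{N-2},\qquad h_*\ge(N-2)q\qquad\text{on }\Omega_2 .
\end{equation}

\underline{Step 2}: the case $N=4$. By \eqref{ah} and \eqref{hh}, $\sum_ia_i\ge2L-4\log2$ on $\Omega_2$. By \eqref{V}, we have $e^V\le16e^{4K-2L}=16A^{-2}$ there. Since $\gamma\le e^V\rho$ and $\rho(\Omega_2)\le\rho_1(M_1)$, \eqref{goal} follows.

\underline{Step 3}: the case $N\ge5$, a first estimate. We write
\[
e^V=A^{-2}K^{2\alpha_N}e^{-\zeta},\qquad \zeta(x):=\sum_ia_i(x_i)+(N-1)D-2L .
\]
The part of $\Omega_2$ where $\zeta>\sqrt K$ has $\gamma$-measure at most $CA^{-2}\rho_1(M_1)$. It remains to treat $\Omega=\Omega_2\cap\{\zeta\le\sqrt K\}$, which we may assume nonempty. We check that this forces the hypotheses of Lemma \ref{loglemma}.

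Let $x\in\Omega$. By \eqref{hh}, $h_1+h_2\ge2-\frac23h_*$, and hence
\[
\sum_i(a_i-Lh_i)+\tfrac13Lh_*+(N-1)D\le\zeta\le\sqrt K .
\]
By \eqref{ah}, every term on the left is at least $-\log2$, so every term is at most $C\sqrt K$. Moreover $0\le1-h_i\le h_*$ for $i=1,2$. Therefore
\begin{equation}\label{near}
D\le C\sqrt K,\qquad a_j\le C\sqrt K\quad(j\ge3),\qquad|a_i-L|\le C\sqrt K\quad(i=1,2).
\end{equation}
We apply Lemma \ref{jensen} to $\varphi=1+e^L\one_B+e^{-V}$, whose integral on each of the slices $\gamma_{x_1},\dots,\gamma_{x_N}$ is at most $3$. Both $\log\varphi\ge V_-$ and $\log\varphi\ge L\one_B+(V+L)_-$ hold, so that
\begin{align*}
\int V_-\,d\rho^{-j}&\le a_j+\log3\le C\sqrt K&&(j\ge3),\\
\int(V+L)_-\,d\rho^{-i}&\le a_i-Lh_i+\log3\le C\sqrt K&&(i=1,2).
\end{align*}
By \eqref{V} and \eqref{near}, this gives $\int(K+S_i)_-\,d\rho\le C\sqrt K$ for every $i$.

\underline{Step 4}: the case $N\ge5$, conclusion. For $j\ge3$ let $w_j(x_j)=\int(1+V_+)\,d\gamma_{x_j}\ge1$. By \eqref{Vplus}, $\int w_j\,d\rho_j\le D+2$. For $x\in\Omega$, the function $\varphi=(1+V_+)/w_j+e^L\one_B$ has integral at most $2$ with respect to $\gamma_{x_j}$. Since $\log(1+V_+)\le L/6$, it satisfies
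\[
\log\varphi\ge\log(1+V_+)-\log w_j+\tfrac56L\one_B .
\]
Lemma \ref{jensen}, and Lemma \ref{loglemma} with $a=a_j(x_j)$, give
\[
a_j\ge\tfrac56Lh_j+(1-\theta)\log K-\log w_j-C\qquad(j\ge3).
\]
We add these inequalities to $a_1+a_2\ge2L-\frac23Lh_*-2\log2$. As $\frac16Lh_*\ge Kq$ by \eqref{hh}, and $2\alpha_N-(N-2)(1-\theta)=1$, we find
\[
e^V\le CA^{-2}\,Ke^{-Kq}\,e^{-(N-1)D}\prod_{j\ge3}w_j(x_j)\qquad\text{on }\Omega .
\]
Finally, $\Omega\subset M_1\times\{|f_2|>\Lambda\}\times X_3\times\dots\times X_N$, and so
\[
\gamma(\Omega)\le CA^{-2}\rho_1(M_1)\,\big(Kqe^{-Kq}\big)\,\big((D+2)^{N-2}e^{-(N-1)D}\big)\le CA^{-2}\rho_1(M_1).
\]
This proves \eqref{goal}.
\end{proof}

\subsection{The rate of convergence}

As in \cite{Car}, we compare the dual gap with the progress made in one sweep. The idea of measuring concavity with respect to the optimal plan, at a price that is only polynomial in $K$, is taken from \cite{CDV}.

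\begin{theorem}\label{upper}
Assume \eqref{A} and $K=\kcal/\eps\ge1$. The gaps $E_n=\max\dcal_\eps-\dcal_\eps(u^n)$ satisfy
\[
E_{n+1}\le\Big(1-\frac1{CKT}\Big)E_n\qquad\text{for every }n\ge1,
\]
and \eqref{rate} holds for some maximizer $\bar u$.
\end{theorem}

\begin{proof}
\underline{Step 1}: one sweep. Fix $\bar u$ with nonnegative means and $n\ge1$. Set $f_i=u_i^n-\bar u_i$, $f_i^\circ=f_i-\int f_i\,d\rho_i$, $F=\oplus f$ and $R_n=\sum_i\sup|f_i|$. By \eqref{box}, $R_n\le N^2K$. For $R\geq 0$ and $r\ge-R$ we have $e^r-1-r\ge r^2/(2+R)$. Thus \eqref{gap} and \eqref{poincare} give
\begin{equation}\label{growth}
\sum_i\|f_i^\circ\|_{L^2(\rho_i)}^2\le\int F^2d\rho\le CT(1+R_n)E_n .
\end{equation}

Let $\gamma^0=e^F\gamma$, and let $\gamma^1,\dots,\gamma^N$ be the measures $e^{\oplus u-c}\rho$ after each update of the next sweep. They are all probability measures, and $\mathcal H(\gamma^i|\gamma^{i-1})=\int(u_i^{n+1}-u_i^n)\,d\rho_i$. These entropies add up to $\Delta:=E_n-E_{n+1}$.

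Write the $i$-th marginal of $\gamma^0$ as $r_i^2\rho_i$ with $r_i\ge0$, and recall that the $i$-th marginal of $\gamma^i$ is $\rho_i$. The Hellinger distance, that is, the $L^2$ distance between the square roots of the densities, decreases under projections, and its square is at most the relative entropy. The triangle inequality therefore gives $\|r_i-1\|^2_{L^2(\rho_i)}\le N\Delta$. Using $e^F-1-F\le F(e^F-1)$ and $r_i^2-1=2(r_i-1)+(r_i-1)^2$, we obtain
\[
E_n\le\sum_i\int f_i^\circ(r_i^2-1)\,d\rho_i\le C\sqrt{T(1+R_n)E_n\Delta}+CR_n\Delta .
\]
Hence $E_n\le CT(1+R_n)\Delta$, that is,
\begin{equation}\label{contract}
E_{n+1}\le\Big(1-\frac1{CT(1+R_n)}\Big)E_n .
\end{equation}
This proves the first claim.

\underline{Step 2}: uniform convergence. The means of the $u_i^n$ increase to nonnegative limits, whose sum is $D$ because $E_n\to0$. We normalize $\bar u$ so that it has these means. Then $|\int f_i\,d\rho_i|\le E_n\le K$, and \eqref{growth} gives $\|u_i^n-\bar u_i\|_{L^1(\rho_i)}\le e^{CK}\sqrt{E_n}$. If $u$ and $\bar u$ satisfy \eqref{box}, the definition of the transform gives
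\[
\sup|\scal_iu-\scal_i\bar u|\le e^{CK}\sum_{j\ne i}\|u_j-\bar u_j\|_{L^1(\rho_j)},
\]
since both integrals under the logarithm are at least $e^{-CK}$ by Jensen's inequality. It follows that $R_{n+1}\le e^{CK}\sqrt{E_n}$. By the first claim, there is $n_0\le CK^2T$ such that $R_n\le1$ for $n\ge n_0$. From then on \eqref{contract} yields $E_n\le Ke^{-(n-n_0)/(CT)}$. Together with $R_n\le N^2K$ for $n\le n_0$, this is \eqref{rate}.
\end{proof}

\begin{remark}\label{bounded}
If $0\le c\le K$, the time scale is much shorter. Let $Z=\int e^Vd\rho$ and let $\pi=Z^{-1}e^V\rho$, which is a product probability measure. Then $Ze^{-K}\pi\le\gamma\le Z\pi$, so $\rho_i\le Z\pi_i$ and
\[
\Var_\rho(\oplus f)\le Z\Var_\pi(\oplus f)\le e^K\Var_\gamma(\oplus f).
\]
Hence \eqref{poincare} and Theorem \ref{upper} hold with $e^K$ in place of $T$, for every $N$.
\end{remark}

\section{Optimality of the rate}\label{sec:examples}

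In this section we show that $T$ cannot be replaced by a function of smaller order. We first construct data for which \eqref{poincare} is sharp. Then we prove that, after a small change of the cost, the algorithm started at $0$ is as slow as these data suggest.

\subsection{The examples}

\begin{proposition}\label{examples}
Let $\eps=1$ and let $K$ be large, depending on $N$. There are marginals on at most three points, a finite cost $c\ge0$ satisfying \eqref{A} with constant $K+C$, and a nonzero $F=\oplus f$ with mean zero, such that
\[
\int F^2d\rho\ge\frac{T_N(K)}C\int F^2d\gamma .
\]
\end{proposition}

\begin{proof}
If $N\le4$, let $\rho_1=\rho_2$ be uniform on $\{0,1\}$, let the other spaces be single points, and take $c=2K\one_{\{x_1\ne x_2\}}$ and $F=x_1-x_2$. Then \eqref{A} holds with constant $K$ and the potentials are constant. We have $\int F^2d\rho=1/2$ and $\int F^2d\gamma\le e^{-2K}$.

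Let now $N\ge5$. We choose the plan first and derive the cost from it. Take $X_1=X_2=\{0,1,*\}$ and $X_j=\{0,1\}$ for $j\ge3$. Let $\sigma(x)$ be the number of coordinates equal to $1$, and let $k(x)\in\{0,1,2\}$ be the number of those equal to $*$. Set
\[
L=\log T,\qquad\ell=(1-\theta)\log K,\qquad\beta=\frac{N}{N-1}(K-\ell).
\]
The definition of $\alpha_N$ amounts to
\begin{equation}\label{balance}
2L=(N-1)\beta+2\ell-\log K .
\end{equation}
We define a weight $\omega$ and an approximate cost $c_0$ by the following table.
\[
\begin{array}{l|c|c}
&\omega&c_0\\ \hline
k=0,\ \sigma=0&e^{-\beta}&0\\
k=0,\ \sigma=1&1&0\\
k=0,\ \sigma\ge2&K^{-1}&\beta(\sigma-1)+\log K\\
k=1&K^{-1}e^{-L}&\beta\sigma+\ell\\
k=2&K^{-1}e^{-\beta(N-2-\sigma)}&0
\end{array}
\]
Let $\gamma$ be the probability measure proportional to $\omega$, and let $\rho_i$ be its marginals. There are $N$ points of weight $1$, and all the other weights are at most $1/K$. The point $(*,*,1,\dots,1)$ has weight exactly $1/K$. Thus
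\begin{equation}\label{marg}
\rho_i(1)=\frac1N+O\Big(\frac1K\Big),\qquad\frac1{CK}\le\rho_1(*)=\rho_2(*)\le\frac CK ,
\end{equation}
and $g=d\gamma/d\rho$ satisfies $\log g=\log\omega+k\log K+O(1)$.

The function $V_0=\beta(\sigma-1)-(L-\beta-\ell)k$ is a sum of functions of one variable, and
\[
V_0-\log\omega-k\log K=c_0 .
\]
This is immediate in the first four rows of the table, and in the last row it is \eqref{balance}. Hence, for a suitable $C_0$ depending only on $N$, the cost $c:=V_0+C_0-\log g$ satisfies $0\le c_0\le c\le c_0+C$. Since $\gamma=e^{V_0+C_0-c}\rho$ is a coupling, it is the optimal plan for $c$.

We check \eqref{A}. Fix $x_i$. Since $c_0\le CK$, by \eqref{marg} the mean of $c_0(x_i,\cdot)$ changes by $O(1)$ if the other coordinates are replaced by independent Bernoulli variables of parameter $1/N$. Their sum $\sigma'$ satisfies $\beta\,\EE\sigma'=K-\ell$ and $\PP(\sigma'\ge1)=1-\theta$. After this replacement:
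\begin{itemize}
\item if $x_i=1$, then $c_0=\beta\sigma'+\one_{\{\sigma'\ge1\}}\log K$, which has mean $K$;
\item if $x_i=0$, then $c_0$ is no larger than in the previous case;
\item if $x_i=*$, then $c_0=\beta\sigma'+\ell$, which has mean $K$.
\end{itemize}
So \eqref{A} holds with constant $K+C$.

Finally, $F=\one_{\{x_1=*\}}-\one_{\{x_2=*\}}$ has mean zero and $F^2=\one_{\{k=1\}}$. Therefore $\int F^2d\rho\ge1/(CK)$, while $\int F^2d\gamma\le C/(KT)$.
\end{proof}

\subsection{The lower bound for the algorithm}

Near the maximizer, a sweep is to first order a step of the block Gauss--Seidel method (see \cite{Kni} for the local analysis when $N=2$). For $N\ge3$ its matrix need not be self-adjoint, so we locate an eigenvalue by means of a trace.

\begin{theorem}\label{lower}
For every $N\ge2$ there is $K_0$ with the following property. If $K=\kcal/\eps\ge K_0$, there are marginals on at most three points and a finite cost $c\ge0$ satisfying \eqref{A} for which Sinkhorn's algorithm, started at $0$, satisfies \eqref{slow}.
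\end{theorem}

\begin{proof}
Apply Proposition \ref{examples} with $K$ decreased by a constant, so that \eqref{A} holds with constant $K-2$. This changes $T$ by a bounded factor.

A sweep induces a real-analytic map $\scal$ on the space $\mathcal E=\prod_i(\R^{X_i}/\R)$ of potentials modulo constants, whose dimension is $d\le2N$. The orbit of $\lambda\in\mathcal E$, translated by $-\lambda$, is the orbit of $0$ for the cost $c-\oplus\lambda+\text{const}$. For a large constant this cost is finite and nonnegative. By Theorem \ref{upper}, every orbit of $\scal$ therefore converges to $\bar u$.

The differential of $\scal_i$ at $\bar u$ is $f\mapsto-\int\sum_{j\ne i}f_j\,d\gamma_{x_i}$. Up to a constant, this is the function $f_i$ that minimizes $\Var_\gamma(\oplus f)$ when the other components are fixed. This quadratic form is positive definite on $\mathcal E$, because $\gamma$ charges every point. Choose a basis of each factor and write its matrix as $\mathsf H=\mathsf P+\mathsf L+\mathsf L^\top$. Here $\mathsf L$ is strictly lower block triangular, and the block diagonal part $\mathsf P$ represents $\sum_i\Var_{\rho_i}f_i=\Var_\rho(\oplus f)$. The differential of $\scal$ at $\bar u$ is then the Gauss--Seidel matrix
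\[
\mathsf G=-(\mathsf P+\mathsf L)^{-1}\mathsf L^\top .
\]
Its spectral radius $r$ is less than $1$, since $\mathsf G$ strictly decreases the form $\mathsf H$ at every nonzero vector.

We have $(I-\mathsf G)^{-1}=\mathsf H^{-1}(\mathsf P+\mathsf L)$ and $\tr(\mathsf H^{-1}\mathsf L)=\tr(\mathsf H^{-1}\mathsf L^\top)$. Moreover the eigenvalues of $\mathsf H^{-1}\mathsf P$ are positive. If $z_1,\dots,z_d$ are the eigenvalues of $\mathsf G$, and $F$ is the function of Proposition \ref{examples}, it follows that
\[
\sum_{m=1}^d\frac1{1-z_m}=\frac{d+\tr(\mathsf H^{-1}\mathsf P)}2\ge\frac{\Var_\rho F}{2\Var_\gamma F}\ge\frac TC .
\]
So $|1-z_m|\le C/T$ for some $m$, and $r\ge1-C/T>0$.

By Lemma \ref{orbit} there is $\lambda$, with a representative satisfying $|\oplus\lambda|\le1$, such that $\limsup_n|\scal^n\lambda-\bar u|^{1/n}\ge r$. The cost $c-\oplus\lambda+1$ is nonnegative and satisfies \eqref{A} with constant $K$. For this cost, the algorithm started at $0$ satisfies \eqref{slow}.
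\end{proof}

\appendix

\section{An inequality for sums of independent random variables}\label{app:four}

\begin{lemma}\label{four}
Let $N\ge4$ and $\Lambda=7(6N+2)$. Let $Z_1,\dots,Z_N$ be independent real random variables with $\PP(|\sum_iZ_i|\le1)>1/2$. After adding to the $Z_i$ suitable constants with zero sum, the following holds. For $z\in\R^N$ set
\[
h_i=\PP\Big(\Big|z_i+\sum_{l\ne i}Z_l\Big|>1\Big).
\]
If $z_1z_2<0$ and $|z_1|,|z_2|>\Lambda$, then for all distinct $j,k\ge3$
\[
h_1+h_2+h_j+h_k\ge2\qquad\text{and}\qquad h_j\ge\PP(|Z_2|>\Lambda).
\]
The same is true, with the same constants, after any permutation of the indices.
\end{lemma}

\begin{proof}
\underline{Step 1}: centering. For a nonempty set of indices $I$, let $Z_I=\sum_{i\in I}Z_i$. Let $s_I$ maximize $s\mapsto\PP(|Z_I-s|\le1)$, and call the maximum $1-p_I$; this is L\'evy's concentration function. Adding an independent variable cannot increase it. So $p_I$ is nondecreasing in $I$, and $p_I<1/2$. An interval of length $2$ has $Z_I$-probability at most $1-p_I$, and at most $p_I$ if it misses $[s_I-1,s_I+1]$. Hence, for every $Y$ independent of $Z_I$,
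\begin{equation}\label{basic}
\PP(|Z_I+Y|\le1)\le p_I+(1-2p_I)\,\PP(|s_I+Y|\le2).
\end{equation}

Let $I,J$ be disjoint, and suppose that $\PP(|Z_{I\cup J}-s|\le1)>1/2$. Then \eqref{basic} with $Y=Z_J-s$ gives $\PP(|Z_J+s_I-s|\le2)>1/2$, so that $|s-s_I-s_J|\le3$. By induction, $|s_I-\sum_{i\in I}s_{\{i\}}|\le3(|I|-1)$. Taking $s=0$ for the full sum, we also get $|\sum_is_{\{i\}}|\le3(N-1)$.

We add constants with zero sum so that all the $s_{\{i\}}$ become equal. Then $|s_I|\le6N$ for every $I$. With $b=6N+2$, and for $Y$ independent of $Z_I$, we have
\begin{gather}
\PP(|Z_I|>b)\le p_I<1/2,\label{i}\\
\PP(|Z_I+Y|\le1)\le p_I+(1-2p_I)\,\PP(|Y|\le b),\label{ii}\\
\PP(|Z_I+Y|>b)\ge\PP(|Z_I|>3b).\label{iii}
\end{gather}
The first two are clear, and it suffices to check \eqref{iii} for a constant $Y$. If $|Y|\le2b$, the event on the right is contained in the event on the left. If $|Y|>2b$, the event on the left contains $\{|Z_I|\le b\}$, and we use \eqref{i}.

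\underline{Step 2}: the inequality. Set
\[
p=p_{\{1,2\}},\qquad U=Z_3+\dots+Z_N,\qquad m=\PP(|U|>6b)<1/2,
\]
and $m_i=\PP(|z_i+U|\le b)$ for $i=1,2$. Since $z_1$ and $z_2$ have opposite signs and modulus larger than $7b$, we have $m_1+m_2\le m$. By \eqref{ii} with $I=\{2\}$, and because $m_1<1/2$ and $p_{\{2\}}\le p$,
\[
1-h_1\le m_1+p_{\{2\}}(1-2m_1)\le p+(1-2p)m_1 .
\]
The same holds for $h_2$ with $m_2$, so that
\begin{equation}\label{first}
h_1+h_2\ge2-2p-(1-2p)m .
\end{equation}
For $l\ge3$, \eqref{ii} with $I=\{1,2\}$ gives
\[
h_l\ge p+(1-2p)\,\PP(|z_l+U-Z_l|>b).
\]
In particular $h_j\ge p\ge\PP(|Z_2|>\Lambda)$. By \eqref{iii}, the last probability in the display is at least $\PP(|U-Z_j|>3b)$ when $l=j$. It is at least $\PP(|Z_j|>3b)$ when $l=k$, because $Z_j$ is one of the summands of $U-Z_k$. These two lower bounds add up to at least $m$. Hence $h_j+h_k\ge2p+(1-2p)m$, and we conclude by adding \eqref{first}.
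\end{proof}

\section{Slow orbits of analytic maps}

\begin{lemma}\label{orbit}
Let $\scal:\R^d\to\R^d$ be real-analytic, and suppose that all its orbits converge to $\bar\lambda$. Suppose also that the differential $\mathsf G$ of $\scal$ at $\bar\lambda$ has spectral radius $r\in(0,1)$. Then every neighborhood of $0$ contains a point $\lambda$ with $\limsup_n|\scal^n\lambda-\bar\lambda|^{1/n}\ge r$.
\end{lemma}

\begin{proof}
Choose $w\in\R^d$ with $\limsup_n|\mathsf G^nw|^{1/n}=r$, and set
\[
\lambda(s)=s\bar\lambda+s(s-1)(w-\bar\lambda),\qquad\Phi_n(s)=\scal^n\lambda(s)-\bar\lambda .
\]
Then $\lambda(0)=0$, $\lambda(1)=\bar\lambda$ and $\Phi_n'(1)=\mathsf G^nw$. If the claim fails, then $\limsup_n|\Phi_n(s)|^{1/n}<r$ for all small $s\ge0$. By Baire's theorem there are a nondegenerate compact interval $J\subset[0,1)$, a number $r_1\in(0,r)$ and a constant $M_1$ such that $|\Phi_n|\le M_1r_1^n$ on $J$ for all $n$.

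For a suitable norm, $\scal$ extends to a holomorphic contraction of an open complex ball centered at $\bar\lambda$. On this ball, $\scal^n-\bar\lambda=O(r_2^n)$ uniformly, for every $r_2>r$. By compactness, some iterate of $\scal$ maps $\lambda([0,1])$ into the ball. So there is a bounded convex open set $\mathcal U\subset\mathbb C$ containing $[0,1]$ on which all the $\Phi_n$ with $n$ large extend holomorphically, with $\sup_{\mathcal U}|\Phi_n|=O(r_2^n)$ for every $r_2>r$.

Fix a closed disc in $\mathcal U\setminus J$ centered at $1$. On it, the harmonic measure of $J$ in $\mathcal U\setminus J$ is at least some $\nu>0$. By the two-constants theorem \cite[Section 4.3]{Ran}, $\Phi_n=O\big((r_1^{\nu}r_2^{1-\nu})^n\big)$ on the disc, and by Cauchy's estimate the same bound holds for $\mathsf G^nw$. For $r_2$ close to $r$ we have $r_1^\nu r_2^{1-\nu}<r$, which contradicts the choice of $w$.
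\end{proof}

\end{document}
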